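# Fixed-Point-Free Permutations from Graph Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Jünger proved that it is NP-complete to decide whether a permutation group, given by generators, contains a fixed-point-free permutation, even if the group has exponent two. We give a proof of a few lines. The colorings of a graph act on a small set, and a coloring acts without fixed points exactly if it is proper. The same construction yields NP-completeness for orbits of size three, and NP-hardness of the related optimization problems for orbits of size two. A variant gives a short proof of the theorem of Lohrey and Rosowski on two commuting generators.

*Key words:* permutation groups, fixed points, graph coloring, NP-completeness

## 1 Introduction

Membership in a permutation group given by generators can be tested in polynomial time [5]. Finding a member with prescribed properties can be much harder. Buchheim and Jünger [2, Theorem 7] showed that it is NP-complete to decide whether some member moves every point. Their proof works for groups of exponent two, and it is the source of the NP-hardness of linear optimization over permutation groups.

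We obtain this theorem from the following picture. Direct the edges of a graph and give every edge its own 3-cycle. For each vertex, take the permutation that turns the cycles of the outgoing edges forwards and those of the incoming edges backwards. If the permutation of each vertex $v$ is applied $f(v)$ times, the cycle of the edge $(u,v)$ is turned by $f(u)-f(v)$. So every point moves exactly if $f$, read modulo 3, is a proper coloring. Replacing $\mathbf Z_3$ by $\mathbf Z_2\times\mathbf Z_2$ gives exponent two.

The ingredients are known. Describing proper colorings by nowhere-zero differences along the edges goes back to Tutte [10]. Letting a linear code act by translations on one copy of the alphabet per coordinate is a construction of Cameron [3]. Our contribution is to observe that the two together prove the theorem. We have not seen this reduction used for the problem before.

The hardness proofs rely on three standard facts, which we state here.

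* Whether a given permutation lies in the group generated by given permutations can be decided in polynomial time [5].
* It is NP-complete to decide whether a graph is 3-colorable [6]. The same follows for every fixed number $k\ge 3$ of colors by adding $k-3$ vertices adjacent to all others.
* Finding a maximum cut in an unweighted graph is NP-hard [6]. This is needed only for Corollary 7.

Sect. 2 contains the proof, a comparison with its predecessors, and the consequences for optimization. In Sect. 3, we treat two commuting generators. In Sect. 4, we add a condensed proof of the linear description of the permutation polytope given in [2].

## 2 The Basic Problem

In all problems below, the input contains a finite set $X$ and a list of permutations of $X$, and $G$ denotes the group they generate. The general problem studied in [2] is the following.

**Problem 1** *For costs $c\colon X^2\to\mathbf Q$, minimize $\sum_{i\in X}c(i,\pi(i))$ over all $\pi\in G$.*

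Three special cases can be written with costs in $\{0,1\}$.

**Problem 2** *Minimize the number of fixed points of $\pi$ over all $\pi\in G$.*

**Problem 3** *For a permutation $\sigma$ of $X$, maximize the number of points $i$ with $\pi(i)=\sigma(i)$ over all $\pi\in G$.*

**Problem 4** *For maps $\varphi_1,\varphi_2\colon X\to\{0,1\}$, maximize the number of points $i$ with $\varphi_1(i)=\varphi_2(\pi(i))$ over all $\pi\in G$.*

Our main concern is whether the optimum in Problem 2 is zero.

**Problem 5** *Decide whether some $\pi\in G$ has no fixed point.*

The NP-completeness proof in [2] adapts Lubiw's reduction from 3SAT for graph automorphisms [8]. The closest work to ours is that of Cameron and Wu [4], who start from not-all-equal satisfiability and obtain groups of exponent two with orbits of size at most four. Both proofs use one gadget for variables and another for clauses, as does the proof of Lohrey and Rosowski [7] for two generators. The next theorem contains the statements of [2] and [4] on Problem 5.

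**Theorem 6** *Problem 5 is NP-complete. It remains so for groups of exponent two with orbits of size four, and for Abelian groups of exponent three with orbits of size three.*

**PROOF.** A fixed-point-free permutation is a certificate, since its membership in $G$ can be tested in polynomial time. So the problem is in NP.

Fix a finite Abelian group $A$ of order $k$. Given a graph $(V,E)$ with at least one edge, direct its edges arbitrarily and put $X=E\times A$. For every map $f\colon V\to A$, define a permutation of $X$ by

$$\pi_f(e,a)=(e,\;a+f(u)-f(v))\qquad\text{for } e=(u,v)\in E,\ a\in A. \tag{1}$$

As $\pi_f\circ\pi_g=\pi_{f+g}$, these permutations form an Abelian group $G$. It is generated by those $\pi_f$ for which $f$ is nonzero on at most one vertex. There are at most $k|V|$ of them, and they can be written down in polynomial time.

By (1), $\pi_f$ fixes $(e,a)$ if and only if $f(u)=f(v)$. Thus $\pi_f$ is fixed-point-free if and only if $f$ is a proper coloring. Hence $G$ contains a fixed-point-free permutation if and only if the graph is $k$-colorable, which is NP-complete for $k\ge3$.

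The orbits of $G$ are the sets $\{e\}\times A$, and $G$ has the same exponent as $A$. Now take $A=\mathbf Z_2\times\mathbf Z_2$ or $A=\mathbf Z_3$. □

To see what has been saved, it helps to write the reduction of [2] in the same form. For a 3SAT instance with variables $U$ and clauses $C$, the domain is the disjoint union of $U\times\mathbf Z_2$ and $C\times\mathbf Z_2^3$. A map $y$ from the literals to $\mathbf Z_2$ acts by adding

* $y(u)+y(\overline u)$ on the block of a variable $u$, and
* $(y(\ell_1),y(\ell_2),y(\ell_3))$ on the block of a clause $\ell_1\vee\ell_2\vee\ell_3$.

The maps supported on single literals give the generators. A map $y$ acts without fixed points exactly if it is a consistent truth assignment and satisfies every clause.

So the viewpoint of (1) already shortens the argument from 3SAT. The blocks of the variables are still needed there, because most maps $y$ are not truth assignments. In contrast, every map $V\to A$ is a coloring. This leaves a single kind of block and nothing to check for consistency. Both directions of the reduction are read off from one formula.

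The orbit sizes in Theorem 6 cannot be lowered unless P = NP. Indeed, suppose that all orbits have size at most two. If one has size one, the answer to Problem 5 is negative. Otherwise, the only candidate is the permutation that swaps the two points of every orbit, and one membership test decides the problem. This also covers groups of exponent two with orbits of size less than four, as their orbit sizes are powers of two.

For the optimization problems, orbits of size two suffice. Hardness of Problems 3 and 4 for exponent two is stated without proof in [2]; Problem 3 is treated by Buchheim, Cameron, and Wu [1].

**Corollary 7** *Problems 1 to 4 are NP-hard for groups of exponent two with orbits of size two. In Problem 1, the costs may be restricted to $\{0,1\}$.*

**PROOF.** Use (1) with $A=\mathbf Z_2$, and let $\delta(f)$ be the number of edges whose ends get different values under $f$. Then $\pi_f$ swaps the two points over each of these edges and fixes all other points. So it has $2|E|-2\delta(f)$ fixed points. With

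$$\sigma(e,a)=(e,a+1),\qquad \varphi_1(e,a)=a,\qquad \varphi_2(e,a)=a+1,$$

its objective value in Problems 3 and 4 is $2\delta(f)$. In each case, optimizing over $G$ solves the maximum cut problem. Problem 1 with costs in $\{0,1\}$ contains Problem 2. □

## 3 The Case of Two Generators

Lohrey and Rosowski [7, Theorem 3] showed that Problem 5 stays hard for two commuting generators. Their reduction from 3SAT stores truth values as residues modulo distinct primes, a device already used by Stockmeyer and Meyer [9]. We keep this device and store colors instead.

**Theorem 8** *Problem 5 is NP-complete for groups given by two commuting generators.*

**PROOF.** Membership in NP was shown above. Given a graph $(V,E)$, assign the first $|V|$ odd primes $p_v$ to its vertices. They are bounded by a polynomial in $|V|$. Consider the following conditions on $(x,y)\in\mathbf Z^2$:

$$\begin{aligned}
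x&\not\equiv 0 \pmod{p_v} &&\text{for } v\in V,\\
y-cx&\not\equiv 0 \pmod{p_v} &&\text{for } v\in V,\ 3\le c<p_v,\\
y-cx&\not\equiv 0 \pmod{p_up_v} &&\text{for } uv\in E,\ 0\le c\le 2.
\end{aligned} \tag{2}$$

For each condition, take a separate copy of $\mathbf Z_m$, where $m$ is its modulus, and let $(x,y)$ act on this copy by adding the left hand side. This defines an action of $\mathbf Z^2$ on a set of polynomial size. The resulting permutation group is generated by the commuting images of $(1,0)$ and $(0,1)$. A pair $(x,y)$ acts without fixed points if and only if it satisfies (2).

The first two lines of (2) say that, for each $v$, the residue $f(v)=yx^{-1}\bmod p_v$ exists and lies in $\{0,1,2\}$. Given this, the third line says that $f$ is a proper coloring. By the Chinese remainder theorem, every map $f\colon V\to\{0,1,2\}$ arises from some pair $(1,y)$. So (2) is solvable if and only if the graph is 3-colorable. □

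## 4 The Permutation Polytope

We close with the linear description in [2, Theorem 10 and Corollary 11]. It is independent of the preceding sections, and here we only condense the original argument: one shift of all coefficients replaces its successive substitutions.

Let $n=|X|$, and let $P_G\subseteq\mathbf R^{X^2}$ be the convex hull of the permutation matrices of $G$. Its points satisfy

$$\sum_{j\in X}x_{ij}=1\qquad\text{for all } i\in X. \tag{3}$$

Say that $\pi$ *uses* the pair $(i,j)$ if $\pi(i)=j$. Let $I$ be a multiset of pairs and $t$ a positive integer such that every $\pi\in G$ uses fewer than $t$ members of $I$, counted with multiplicity. Following [2], the inequality $\sum_{(i,j)\in I}x_{ij}\le t-1$ is then called a *homomorphism constraint*. It is valid for $P_G$, because at the matrix of $\pi$ its left hand side counts the members of $I$ used by $\pi$.

**Theorem 9** *Subject to (3), every rational inequality valid for $P_G$ is equivalent to a homomorphism constraint. Hence $P_G$ is the solution set of (3) and the homomorphism constraints.*

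**PROOF.** Scale the inequality to $\sum a_{ij}x_{ij}\le b$ with integer data, and let $K=\max|a_{ij}|$. Adding $K$ times each equation (3) gives

$$\sum_{(i,j)\in X^2}(a_{ij}+K)\,x_{ij}\le b+Kn.$$

Let $I$ contain $(i,j)$ with multiplicity $a_{ij}+K\ge0$, and put $t=b+Kn+1$. Validity says that every $\pi\in G$ uses fewer than $t$ members of $I$, which also forces $t\ge1$. So this is a homomorphism constraint. The second statement follows because a polytope with integer vertices is the solution set of rational inequalities. □

## 5 Conclusion

The NP-completeness of finding a fixed-point-free member of a permutation group follows from the single formula (1), under which proper colorings are exactly the maps acting without fixed points. The choice of the color group determines the form of the result. The group $\mathbf Z_2\times\mathbf Z_2$ gives the theorem of Buchheim and Jünger with exponent two, $\mathbf Z_3$ gives the smallest hard orbit size unless P = NP, and $\mathbf Z_2$ gives the hardness of the optimization problems.
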